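# Learning Structures up to Isomorphism from Computable Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is shown, fact by fact, a countably infinite structure in a finite signature, and outputs programs. It succeeds if almost all of these programs compute structures isomorphic to the one shown. On arbitrary data this is known to be impossible for every pair of nonisomorphic Boolean algebras and for every infinite family of nonisomorphic linear orders. Following Case and Jain, we restrict the data to be computable and allow noise in the sense of Stephan.

On computable data with finitely many errors, learning a structure up to isomorphism turns out to be exactly as hard as learning its existential theory. Consequently, a learner can be synthesized from an index for any indexed family of existential theories. For each signature, one algorithm learns every computable structure whose existential theory is primitive recursive. This covers all computable linear orders, Boolean algebras, forests and torsion-free abelian groups.

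Our other main results hold relative to every sufficiently strong oracle. A Borel class is learnable from computable data iff it has countably many existential theories. For classes with countably many isomorphism types, we characterize learnability from computable noisy informants, and from data computable in the $\alpha$-th jump for each countable ordinal $\alpha$. Learning power drops exactly at $\alpha=1$, at $\alpha=2$, and at the infinite powers of $\omega$.

## 1 Introduction

Imagine an observer who meets the objects of its world one at a time and records how they are related. The names it gives them are accidents of the order in which they arrived. What it wants is a working model of the world: a program that builds a structure isomorphic to the real one. Say that the observer succeeds if, from some time on, every program it proposes is such a model. This is behaviorally correct, or **Bc**, learning [CS83] up to isomorphism.

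Learning structures in the style of Gold [Gol67] goes back to Glymour [Gly85]; see also [MO98, FKS19]. When the data may be arbitrary, its limits are known. Bazhenov, Fokina and San Mauro [BFS20] proved that a countable family $\mathcal K$ can be identified in the limit, by a possibly uncomputable learner, iff

$$(\forall A\in\mathcal K)(\exists\text{ infinitary }\Sigma_2\text{ sentence }\theta)(\forall B\in\mathcal K)[B\models\theta\Leftrightarrow B\cong A].\tag{1}$$

For such learners **Bc** convergence adds nothing [FKS19, BCJ+24]. Condition (1) is severe. It fails for every pair of nonisomorphic infinite Boolean algebras and for every infinite family of nonisomorphic linear orders [BFS20].

Case and Jain [CJ01] asked what becomes of learning if the universe, and hence every data sequence in it, is computable. They used Stephan's noise model [Ste97], in which each true item recurs infinitely often. A *noisy text* contains finitely many errors in total. A *noisy informant* may contain finitely many errors about each item. They obtained three results that guide the present paper.

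First, every indexed family of recursive languages is **Bc**-learnable from computable noisy texts, and a learner can be synthesized from an index of the family. Second, an indexed family $\mathcal L$ is **Bc**-learnable from computable noisy informants iff it satisfies the following relative of Angluin's tell-tale condition [Ang80]:

$$(\forall L\in\mathcal L)(\exists z)(\forall L'\in\mathcal L)[L\text{ and }L'\text{ agree up to }z\Rightarrow L'\subseteq L].\tag{2}$$

Third, limit recursive texts are already as hard to learn from as arbitrary texts.

The first result relies on having a list of decision procedures for the possible targets. Its consequences reach much further than such lists. Our first main result (Theorem 4 in Section 3) says that, on computable noisy texts, *any learner for the existential theory of a structure can be turned into a learner for the structure itself*. So only the existential theories need to be listed (Theorem 5). All infinite linear orders have the same existential theory, and hence one algorithm learns all computable linear orders. The same holds for Boolean algebras, for torsion-free abelian groups and, by Kruskal's theorem, for forests (Corollary 1). The learner does not solve the isomorphism problem of these classes. It builds correct models without knowing which of them are isomorphic.

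The other main results hold *on a cone*. This means that learners, conjectures and data are all computed relative to an oracle $X$, and that the statement holds for every $X$ computing a fixed set that depends on the class. On a cone, a Borel class is learnable from computable data iff it has countably many existential theories (Theorem 6).

Theorem 7 in Section 5 treats noisy informants and uncomputable data, for classes with countably many isomorphism types. Write $\Sigma_\gamma(A)$ for the infinitary $\Sigma_\gamma$ theory of $A$, and $\Pi_\gamma(A,\bar a)$ for the $\Pi_\gamma$ type of a tuple. On a cone, such a class $\mathcal K$ is learnable from computable noisy informants iff every $A\in\mathcal K$ has a tuple $\bar a$ such that

$$(\forall k\in N)(\forall B\in\mathcal K)(\forall\bar b)[\Pi_k(A,\bar a)\subseteq\Pi_k(B,\bar b)\Rightarrow\Sigma_{k+1}(B)\subseteq\Sigma_{k+1}(A)].\tag{3}$$

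The case $k=0$ is the analogue of (2). One finite piece of $A$ must now do the same job at every quantifier level. For noise-free data computable in the $\alpha$-th jump, the condition on $\bar a$ is instead

$$(\forall\beta<\omega_1)(\forall B\in\mathcal K)(\forall\bar b)[\Pi_{1+\beta}(A,\bar a)\subseteq\Pi_{1+\beta}(B,\bar b)\Rightarrow\Sigma_{1+\alpha+\beta}(B)\subseteq\Sigma_{1+\alpha+\beta}(A)].\tag{4}$$

Condition (4) is vacuous for $\alpha=0$, and a class meets it for every $\alpha$ iff it satisfies (1). It therefore describes every step from a computable universe to an arbitrary one. For structures, learning power does not collapse after one jump. It drops at $1$, at $2$, and then exactly at the ordinals $\omega^\delta$ with $\delta\ge1$ (Corollary 3).

Several ideas come from earlier work. Conjectures that correct themselves while running appear in Harrington's theorem in [CS83]. Theorem 7 of [CJ01] lets a conjecture search for the program behind its text, at the price of finitely many errors. We remove those errors by re-embedding finite pieces, a standard device in computable structure theory [Ric81, AK90]. Section 5 uses Vaught transforms [Vau74], jump inversion [Fri57, Mac77] and Borel determinacy [Mar75].

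## 2 Preliminaries

### 2.1 Notation and Identification Criteria

$N$ is the set of natural numbers. Program $e$ computes the partial function $\varphi_e$, whose domain is $W_e$, and $e$ is called a *grammar* for $W_e$. The finite part of $W_e$ enumerated in $s$ steps is $W_{e,s}$. Superscripts denote oracles. As in [CJ01], $\mathcal U_i$ is the *indexed family* of languages decided by the programs in $W_i$. It is empty if one of these programs is not a decision procedure.

For a sequence $T$ over $N\cup\{\#\}$, $\mathrm{content}(T)$ is the set of numbers occurring in it. We write $T[m:n]$ for $T(m),\dots,T(n-1)$, and $T[n]$ for $T[0:n]$. The symbol $\preceq$ denotes the prefix relation and $\diamond$ denotes concatenation. "Almost all" means all but finitely many.

Fix a finite relational signature, with functions represented by their graphs. All structures have domain $N$, and classes of structures are closed under isomorphism. A *copy* of $A$ is a structure isomorphic to $A$. A *countable family* is a class with countably many isomorphism types.

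A *literal* is an expression $R(\bar x)$ or $\neg R(\bar x)$ with numbers $\bar x$. Literals and finite sets of literals are identified with their codes. The set of literals true in $C$ is $D(C)$. A *grammar for $C$* is a grammar for $D(C)$; it yields a decision procedure for $C$. Listing the truth values of the atomic facts identifies the space Mod of all structures with $2^N$.

**Definition 1** Let $D$ be a set of literals.

(a) $T$ is a *text* for $D$ iff $\mathrm{content}(T)=D$.

(b) $T$ is a *noisy text* for $D$ iff each member of $D$ occurs infinitely often, and only finitely many positions hold literals outside $D$.

(c) A (noisy) text for a structure $C$ is one for $D(C)$. A *noisy informant* for $C$ is a sequence in which each true literal occurs infinitely often and each false literal finitely often.

A text for a structure thus includes negated facts. Theorems 4 and 5 are proved for arbitrary sets of literals, so they also cover purely positive data. The *canonical text* for $C$ lists its true literals in the order of the atomic facts.

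**Definition 2** A *learner* $\mathbf M$ is a computable map from finite sequences to $N$. It *identifies $C$ from $T$* iff, for almost all $n$, $\mathbf M(T[n])$ is a grammar for a copy of $C$.

A class $\mathcal K$ is in $\mathbf{RecTxtBc}_\cong$ iff one learner identifies every $C\in\mathcal K$ from every computable text for $C$. Using computable noisy texts defines $\mathbf{NoisyRecTxtBc}_\cong$. Using computable noisy informants defines $\mathbf{NoisyRecInfBc}_\cong$.

Only computable structures have computable texts or computable noisy texts. The first two criteria therefore concern the computable members of $\mathcal K$.

For each infinite countable ordinal $\alpha$, fix a well-ordering of $N$ of type $\alpha$. The jump $X^{(\alpha)}$ is obtained by iterating along this ordering, starting from the join of $X$ with a code for it. Finite jumps have their usual meaning.

**Definition 3** Appending $[X]$ to a criterion means that the learner, its grammars and the data are computed relative to $X$. The criterion $\alpha\text{-}\mathbf{TxtBc}_\cong[X]$ uses $X$-computable learners and $X$-grammars, but requires success on all $X^{(\alpha)}$-computable texts.

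A statement about $X$ holds *on a cone* iff, for some $Z$, it holds for all $X\ge_T Z$.

### 2.2 Fragments and Infinitary Theories

Permutations of $N$ act on literals by renaming. A permutation is *finitary* if it moves finitely many numbers.

**Definition 4** $\mathrm{Frag}(D)$ is the set of finite sets $F$ such that $F\subseteq\pi D$ for some finitary permutation $\pi$. We write $\mathrm{Frag}(C)$ for $\mathrm{Frag}(D(C))$.

Thus $F\in\mathrm{Frag}(C)$ iff some distinct elements of $C$ satisfy $F$. So $\mathrm{Frag}(C)$ is a form of the existential theory of $C$. We have $\mathrm{Frag}(gD)=\mathrm{Frag}(D)$ for every permutation $g$. A grammar for $\mathrm{Frag}(D)$ can be computed from a grammar for $D$.

The $\Sigma_0$ and $\Pi_0$ formulas are the finite quantifier-free ones. For $\gamma\ge1$, a $\Sigma_\gamma$ formula is a countable disjunction of formulas $\exists\bar y\,\psi$, each $\psi$ being $\Pi_\delta$ for some $\delta<\gamma$. The $\Pi_\gamma$ formulas are dual. $\Sigma_\gamma(A)$ is the set of $\Sigma_\gamma$ sentences true in $A$, and $\Pi_\gamma(A,\bar a)$ is the set of $\Pi_\gamma$ formulas true of $\bar a$. Tuples in such types have distinct entries. We write $A\equiv_\gamma B$ for $\Sigma_\gamma(A)=\Sigma_\gamma(B)$.

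Note that $\Sigma_1(A)\subseteq\Sigma_1(B)$ iff $\mathrm{Frag}(A)\subseteq\mathrm{Frag}(B)$. The following facts are standard [AK00].

- **(F1)** If $\Sigma_{\gamma+1}(A)\subseteq\Sigma_{\gamma+1}(B)$, then $A\equiv_\gamma B$, and each $\bar a$ has a $\bar b$ with $\Pi_\gamma(A,\bar a)\subseteq\Pi_\gamma(B,\bar b)$.
- **(F2)** For limit $\lambda$, $\equiv_\lambda$ is the intersection of the $\equiv_\gamma$ with $\gamma<\lambda$.
- **(F3)** A $\Sigma_\gamma$ sentence defines a $\boldsymbol\Sigma^0_\gamma$ subset of Mod. Every isomorphism type is defined by a sentence (Scott). Hence, on a countable family, $\equiv_\gamma$ is isomorphism for some countable $\gamma$.

### 2.3 Some Previous Results

**Theorem 1** [CJ01, Theorem 13] *From $i$ one can compute a learner that, on every computable noisy text for any $L\in\mathcal U_i$, almost always outputs grammars for $L$.*

Noisy texts for languages are defined as in Definition 1(b). The proof of Theorem 1 relativizes to any oracle.

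For a permutation $g$, let $A^g$ be the structure for which $g:A^g\to A$ is an isomorphism. In the Polish space of permutations, $[\bar a]$ is the open set of those $g$ whose list of values begins with $\bar a$.

**Theorem 2** [Vau74] *Let $\gamma\ge1$ and let $H\subseteq\mathrm{Mod}$ be $\boldsymbol\Pi^0_\gamma$. For each tuple length there is a $\Pi_\gamma$ formula $\psi$ such that $A\models\psi(\bar a)$ iff $A^g\in H$ for comeager many $g\in[\bar a]$.*

**Theorem 3** *Let $1\le\alpha<\omega_1$.*

(a) *A set $O\subseteq2^N$ is $\boldsymbol\Sigma^0_{1+\alpha}$ iff, for some $P$, membership of $Y$ in $O$ is uniformly r.e. in $(P\oplus Y)^{(\alpha)}$.*

(b) *For each $P$ there are a program $u$ and a map $C\mapsto Y_C$ on $2^N$ such that $u$ computes $C$ from $(P\oplus Y_C)^{(\alpha)}$, and $C\mapsto(P\oplus Y_C)^{(\alpha)}$ is continuous.*

Part (a) is the usual correspondence between jumps and Borel classes. Part (b) is relativized jump inversion [Fri57, Mac77], whose proof is uniform in $C$. There $Y_C$ is the path selected by $C$ through a $P^{(\alpha)}$-computable perfect tree of generic sets, and fixed programs compute $(P\oplus Y_C)^{(\alpha)}$ and $P^{(\alpha)}\oplus C$ from each other.

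We also use the determinacy of Borel games [Mar75], and the following theorem of Kuratowski [Kec95, 22.18]. Countably many $\boldsymbol\Delta^0_\gamma$ subsets of a Polish space can be made clopen in a finer Polish topology consisting of $\boldsymbol\Sigma^0_\gamma$ sets.

## 3 Comparisons

On computable data, three apparently very different goals coincide. The reason is that a program for a structure need only be known in the limit, provided its fragments are known.

**Lemma 1** *From a grammar $p$ and a program for a sequence $d_0,d_1,\dots$ one can compute a grammar $r$ with the following property. If $\lim_s d_s=d$ and $W_p=\mathrm{Frag}(W_d)$, then $W_r=\pi W_d$ for some finitary permutation $\pi$.*

**Proof.** Let $\pi_0,\pi_1,\dots$ list the finitary permutations effectively. We enumerate $W_r=\bigcup_sE_s$. Initially $E_0=\emptyset$ and no permutation is selected.

*Stage $s$*

1. If $s>0$ and $d_s\ne d_{s-1}$, cancel the selected permutation, if any.
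2. If no permutation is selected, select the first $\pi$ among $\pi_0,\dots,\pi_s$ with $E_s\subseteq\pi W_{d_s,s}$, if there is one.
3. If $\pi$ is selected and $E_s\cup\pi W_{d_s,t}\in W_{p,s}$ for some $t\le s$, let $E_{s+1}$ be this union for the largest such $t$. Otherwise let $E_{s+1}=E_s$.

*End stage $s$*

Assume the hypothesis. By step 3, every $E_s$ lies in $\mathrm{Frag}(W_d)$. After the last change of $d_s$, the set $E_s$ stays fixed as long as no permutation is selected. Hence some $\pi$ is eventually selected, and it is never cancelled. From then on $E_s\subseteq\pi W_d$.

Suppose that some member of $\pi W_{d,t_0}$ is never enumerated. After the final selection, step 3 then uses only values $t<t_0$. So $E_s$ is eventually equal to a fixed set $E$. But $E\cup\pi W_{d,t_0}$ lies in $\mathrm{Frag}(W_d)$ and eventually appears in $W_p$. Step 3 then uses some $t\ge t_0$, a contradiction. ∎

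The next result is our first main theorem.

**Theorem 4** *Let $\mathcal D$ be any class of sets of literals. The following are equivalent, and learners can be converted effectively. Some learner, on every computable noisy text for every $D\in\mathcal D$, almost always outputs*

(a) *a grammar for $\mathrm{Frag}(D)$;*

(b) *a grammar for some $gD$, with $g$ a permutation;*

(c) *a grammar for some $\pi D$, with $\pi$ a finitary permutation.*

*The same equivalence holds for computable noise-free texts.*

**Proof.** Clearly (c) implies (b). The remarks after Definition 4 show that (b) implies (a).

Let $\mathbf M$ satisfy (a). Given $\sigma$ of length $n$, let $e_s$ be the least $e\le n$ such that, for all $t<n$, $\varphi_e(t)$ converges to $\sigma(t)$ within $s$ steps. Put $e_s=n$ if there is none. The sequence $e_s$ is nonincreasing, so it converges. Let $d_s$ be a grammar, computed from $e_s$ and $n$, for
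$$\{\varphi_{e_s}(t)\mid t\ge n\}-\{\#\}.$$
Let $\mathbf M'(\sigma)$ be the grammar that Lemma 1 produces from $\mathbf M(\sigma)$ and $(d_s)$.

Let $T$ be a computable noisy text for $D\in\mathcal D$, and let $e$ be its least program. Each smaller program is undefined or wrong at some position. Hence, for almost all $n$, the sequence $e_s$ obtained from $T[n]$ converges to $e$.

For almost all $n$, moreover, the part of $T$ from position $n$ on has content $D$, and $\mathbf M(T[n])$ is a grammar for $\mathrm{Frag}(D)$. Lemma 1 now shows that $\mathbf M'$ satisfies (c).

For noise-free texts, replace $t\ge n$ by $t\ge0$ in the definition of $d_s$. ∎

## 4 Principal Results on Computable Noisy Texts

### 4.1 Synthesizing from Indices for Existential Theories

**Theorem 5** *From $i$ one can compute a learner with the following property. If $\mathrm{Frag}(D)\in\mathcal U_i$, then on every computable noisy text for $D$ it almost always outputs grammars for finitary renamings of $D$. In particular,*
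$$\{C\mid\mathrm{Frag}(C)\in\mathcal U_i\}\in\mathbf{NoisyRecTxtBc}_\cong.$$

**Proof.** We convert a noisy text $T$ for $D$ into a noisy text $T^*$ for $\mathrm{Frag}(D)$. One false literal can give rise to infinitely many false fragments, so each tail of $T$ will contribute only finitely many items.

Call a pair $\langle m,F\rangle$ *eligible at $n$* if its code is at most $n$, $m\le n$, the code of $F$ is at most $m$, and $F\in\mathrm{Frag}(\mathrm{content}(T[m:n]))$. This is decidable from $T[n]$. At time $n$, serve the least eligible pair not served before, and put $T^*(n)=F$. If there is no such pair, put $T^*(n)=\#$. Every pair that becomes eligible is served exactly once.

Choose $m_0$ beyond the last error in $T$. For $m\ge m_0$, the pair $\langle m,F\rangle$ is served iff $F\in\mathrm{Frag}(D)$ and the code of $F$ is at most $m$. Only finitely many pairs with $m<m_0$ are served. So $T^*$ is a noisy text for $\mathrm{Frag}(D)$, and it is computable if $T$ is.

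Running the learner of Theorem 1 on $T^*[n]$ gives a learner as in Theorem 4(a). Convert it to one as in Theorem 4(c). ∎

**Corollary 1** *The following classes are in $\mathbf{NoisyRecTxtBc}_\cong$.*

(a) *All structures of a given signature whose existential theory is primitive recursive.*

(b) *Each of the classes of all linear orders, Boolean algebras, torsion-free abelian groups, equivalence relations, forests (as partial orders), and cographs.*

(c) *All models of any one complete first-order theory.*

**Proof.** (a) The primitive recursive sets form an indexed family.

(b) In each of the first three classes, all infinite members have the same fragments. A finite set of literals is a fragment iff it is satisfiable by distinct elements of, respectively, a finite linear order, a finite Boolean algebra with $0\neq1$, or the additive group of rationals. These tests are primitive recursive.

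In each of the last three classes, the finite structures are well-quasi-ordered by embeddability [Kru60, Dam90]. The finite substructures of any one member are therefore determined, within the class, by finitely many forbidden substructures. So its set of fragments is primitive recursive.

(c) All models have the same fragments. If there is a computable model, a constant learner satisfies Theorem 4(a). Otherwise there is nothing to learn. ∎

### 4.2 A Dichotomy

We next show that having too many existential theories prevents learning, even without noise.

**Lemma 2** *Suppose that $Z$-computable operators assign to each $f\in2^N$ a structure $C_f\in\mathcal K$ and the characteristic function of $\mathrm{Frag}(C_f)$. Suppose that $f\mapsto\mathrm{Frag}(C_f)$ is one-to-one. Then $\mathcal K\notin\mathbf{RecTxtBc}_\cong[X]$ for every $X\ge_TZ$.*

**Proof.** Suppose otherwise. Feeding the learner canonical texts gives an $X$-computable map $\mathbf M$ on binary strings such that, for $X$-computable $f$,
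$$W^X_{\mathbf M(f[n])}=\mathrm{Frag}(C_f)\quad\text{for almost all }n.$$

Say that a string $\rho$ *includes* $F$ if $F\in\mathrm{Frag}(C_f)$ for all $f\succeq\rho$, and *excludes* $F$ if this holds for no $f\succeq\rho$. By compactness, both relations are $Z$-decidable. By injectivity, each string has proper extensions $\rho_0,\rho_1$ such that $\rho_0$ excludes some $F$ that $\rho_1$ includes.

Start from any string $\sigma$ and repeatedly pass to such a $\rho_1$. This gives a $Z$-computable $f\succeq\sigma$, each prefix of which has an extension excluding a member of $\mathrm{Frag}(C_f)$. Since $\mathbf M$ succeeds on $f$, there are $\tau,\rho$ with $\sigma\prec\tau\preceq\rho$ such that $\rho$ excludes a member of $W^X_{\mathbf M(\tau)}$.

Such $\tau$ and $\rho$ can be found by an $X$-computable search. Iterating the search from $\rho$ builds an $X$-computable sequence on which $\mathbf M$ errs infinitely often, a contradiction. ∎

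**Theorem 6** *Let $\mathcal K$ be a Borel class of structures.*

(a) *If its members have countably many existential theories, then $\mathcal K\in\mathbf{NoisyRecTxtBc}_\cong[X]$ and $\mathcal K\in\mathbf{RecTxtBc}_\cong[X]$ on a cone.*

(b) *Otherwise, on a cone, $\mathcal K$ belongs to neither.*

**Proof.** A text becomes a noisy text when its entries are systematically repeated. So the first criterion implies the second.

(a) Let $Z$ compute a list of the characteristic functions of the sets $\mathrm{Frag}(C)$, $C\in\mathcal K$. Relativize Theorem 5 to any $X\ge_TZ$.

(b) Give $\mathcal K$ a finer Polish topology in which the Borel map $\mathrm{Frag}:\mathcal K\to2^N$ is continuous [Kec95, Section 13]. A continuous map between Polish spaces with uncountable range is one-to-one on some copy of $2^N$ [Kec95, 8.8]. Thus there are continuous maps as in Lemma 2, and some $Z$ computes them. ∎

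For concrete classes the oracle may be unnecessary.

**Corollary 2** *Let $H$ be a nonempty finite graph, and let $\mathcal K$ be the class of graphs with no induced copy of $H$. If $H$ is an induced subgraph of the four-vertex path, then $\mathcal K\in\mathbf{NoisyRecTxtBc}_\cong$. Otherwise $\mathcal K\notin\mathbf{RecTxtBc}_\cong$.*

**Proof.** In the first case $\mathcal K$ consists of cographs.

If both $H$ and its complement are disjoint unions of paths, then $H$ has no three independent vertices. It therefore has at most four vertices, and inspection places it in the first case. So in the second case we may assume, by complementing, that $H$ is not a disjoint union of paths.

Let $C_f$ be the disjoint union of cycles of lengths $|H|+3+2n+f(n)$, $n\in N$. Then $C_f\in\mathcal K$. A finite graph embeds in $C_f$ iff its components are paths and cycles, with the cycles having distinct lengths from this list. Lemma 2 applies with $Z=\emptyset$. ∎

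## 5 Noisy Informants and Uncomputable Worlds

Throughout this section $\mathcal K$ is a countable family.

### 5.1 The Characterization

**Definition 5** A tuple $\bar a$ is a *$(\gamma,\delta)$-tell-tale* for $A\in\mathcal K$ iff, for all $B\in\mathcal K$ and all $\bar b$,
$$\Pi_\gamma(A,\bar a)\subseteq\Pi_\gamma(B,\bar b)\ \Rightarrow\ \Sigma_\delta(B)\subseteq\Sigma_\delta(A).$$

$\mathcal K$ satisfies $\mathrm{TT}_\alpha$ iff each member has one tuple that is a $(1+\beta,1+\alpha+\beta)$-tell-tale for all countable $\beta$.

$\mathcal K$ satisfies $\mathrm{TT}_{\rm noise}$ iff each member has one tuple that is a $(k,k+1)$-tell-tale for all $k\in N$.

These are conditions (4) and (3). Any tuple containing the entries of a tell-tale is again one. Every tuple is a $(\gamma,\gamma)$-tell-tale, so only $\beta<\alpha\cdot\omega$ matters in $\mathrm{TT}_\alpha$. In particular, $\mathrm{TT}_1$ is $\mathrm{TT}_{\rm noise}$ with the case $k=0$ omitted.

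The next result is our main characterization.

**Theorem 7** *Let $\mathcal K$ be a countable family and $\alpha$ a countable ordinal.*

(a) *$\mathcal K\in\alpha\text{-}\mathbf{TxtBc}_\cong[X]$ on a cone iff $\mathcal K$ satisfies $\mathrm{TT}_\alpha$.*

(b) *$\mathcal K\in\mathbf{NoisyRecInfBc}_\cong[X]$ on a cone iff $\mathcal K$ satisfies $\mathrm{TT}_{\rm noise}$.*

*In each case, if the condition fails, then $\mathcal K$ is unlearnable on a cone.*

The case $\alpha=0$ is Theorem 6(a). For the rest of the proof, $\alpha\ge1$ and $\lambda=\alpha\cdot\omega$. We call (b) the *noisy case* and put $\alpha=1$ there. We begin with two properties of tell-tales.

**Lemma 3** (a) *If $\gamma<\delta$ and every member of $\mathcal K$ has a $(\gamma,\delta)$-tell-tale, then the conclusion in Definition 5 can be strengthened to $A\equiv_\delta B$.*

(b) *For $\alpha\ge2$, $\mathrm{TT}_\alpha$ holds iff every member of $\mathcal K$ has a $(1,\lambda)$-tell-tale.*

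**Proof.** (a) Suppose $\Sigma_\delta(B)\subseteq\Sigma_\delta(A)$. By (F1), the $\Pi_\gamma$ type of the tell-tale of $B$ holds of some tuple of $A$. Hence $\Sigma_\delta(A)\subseteq\Sigma_\delta(B)$.

(b) A $(1,\lambda)$-tell-tale witnesses $\mathrm{TT}_\alpha$, since $1+\alpha+\beta<\lambda$ for $\beta<\lambda$.

For the converse, first note that $\alpha+\beta\ge\beta+2$ for $\beta<\lambda$. This is clear for finite $\alpha$. If $\alpha$ is infinite with leading exponent $\varepsilon$, choose $d\in N$ with $\omega^\varepsilon d\le\beta<\omega^\varepsilon(d+1)$. Then $\alpha+\beta\ge\omega^\varepsilon(d+1)$, a limit ordinal above $\beta$.

Let $\bar a$ witness $\mathrm{TT}_\alpha$ for $A$, and suppose $\Pi_1(A,\bar a)\subseteq\Pi_1(B,\bar b)$. We show $A\equiv_{1+\alpha+\beta}B$ by induction on $\beta<\lambda$. The case $\beta=0$ follows from (a), and the limit case from (F2).

If $A\equiv_{1+\alpha+\beta}B$, then $A\equiv_{1+\beta+2}B$. By (F1), $\Pi_{1+\beta+1}(A,\bar a)$ holds of some tuple of $B$. By (a), $A\equiv_{1+\alpha+\beta+1}B$. This completes the induction, and $A\equiv_\lambda B$ follows. ∎

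### 5.2 Necessity

A category argument cannot be applied directly to a learner, because the learner need only succeed on countably many data sequences. We apply it to a winning strategy instead.

**Lemma 4** *If $\mathrm{TT}_\alpha$ fails, then $\mathcal K\notin\alpha\text{-}\mathbf{TxtBc}_\cong[X]$ on a cone. If $\mathrm{TT}_1$ fails, then also $\mathcal K\notin\mathbf{NoisyRecInfBc}_\cong[X]$ on a cone.*

**Proof.** Consider the following game. Player I names a program $e$, and player II names a program $u$. They then alternately play bits, producing sets $X$ and $Y$ respectively.

Let $C(u,Y)$ be the possibly partial function computed by $u$ from $Y^{(\alpha)}$. Let $T(u,Y)$ be its canonical text, as far as that is defined. In the noisy case, let $T(u,Y)$ instead hold at position $\langle x,s\rangle$ the stage-$s$ guess, given by the limit lemma, at the true literal for the $x$-th atomic fact. This sequence is uniformly $Y$-computable, and it is a noisy informant for $C(u,Y)$ whenever $C(u,Y)$ is a structure. In both cases the sets $\{Y\mid\sigma\preceq T(u,Y)\}$ are $\boldsymbol\Sigma^0_{1+\alpha}$.

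Player II wins iff $C(u,Y)\in\mathcal K$ and $\varphi^X_e$, using $X$-grammars, fails to identify it from $T(u,Y)$. An undefined conjecture counts as wrong. By (F3) the game is Borel, hence determined.

Suppose that II has a winning strategy $Z$. For $X\ge_TZ$ and any $e$, its response $Y$ is $X$-computable. So $T(u,Y)$ is an admissible data sequence on which $\varphi_e^X$ fails, and $\mathcal K$ is unlearnable on a cone.

It remains to show that a winning strategy for I implies $\mathrm{TT}_\alpha$. Such a strategy gives a program $e$ and a continuous map $(u,Y)\mapsto X(u,Y)$. Fix $A\in\mathcal K$, and let $B$ range over representatives of the isomorphism types in $\mathcal K$. For $\beta<\lambda$, call $(B,\beta)$ *dangerous* if some $\Sigma_{1+\alpha+\beta}$ sentence $\theta_{B,\beta}$ is true in $B$ and false in $A$. There are countably many dangerous pairs.

The partial map sending $(X,d)$ to the structure with $X$-grammar $d$ is continuous on its domain. So there is a $\boldsymbol\Sigma^0_{1+\alpha+\beta}$ set $S_{B,\beta}$ that contains a point of this domain iff its structure satisfies $\theta_{B,\beta}$. Let $\mathrm{Err}(u,n,B,\beta)$ be the set of $Y$ for which there are $\sigma$ of length $n$ and $d$ with
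$$\sigma\preceq T(u,Y),\qquad\varphi_e^{X(u,Y)}(\sigma)=d,\qquad(X(u,Y),d)\in S_{B,\beta}.$$
This set is $\boldsymbol\Sigma^0_{1+\alpha+\beta}$. It is thus built from countably many $\boldsymbol\Sigma^0_{1+\alpha}$ sets in the same way as a $\boldsymbol\Sigma^0_{1+\beta}$ set is built from open sets.

Choose one $P$ that serves in Theorem 3(a) for all these $\boldsymbol\Sigma^0_{1+\alpha}$ sets, over all $u$, $n$ and dangerous pairs. Now fix $u$ and $C\mapsto Y_C$ as in Theorem 3(b). Since $(P\oplus(P\oplus Y))^{(\alpha)}$ is uniformly computable from $(P\oplus Y)^{(\alpha)}$, each of the $\boldsymbol\Sigma^0_{1+\alpha}$ sets has an open preimage under $C\mapsto P\oplus Y_C$. Therefore
$$E(n,B,\beta)=\{C\mid P\oplus Y_C\in\mathrm{Err}(u,n,B,\beta)\}$$
is $\boldsymbol\Sigma^0_{1+\beta}$.

We have $C(u,P\oplus Y_C)=C$, and the strategy for I wins. This gives two facts.

(i) For almost all $n$, a given copy of $A$ lies in none of the sets $E(n,B,\beta)$.

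(ii) If $(B,\beta)$ is dangerous, a given copy of $B$ lies in $E(n,B,\beta)$ for almost all $n$.

By (i) and the Baire category theorem, there are $s$ and $\bar a$ such that, for comeager many $g\in[\bar a]$, the copy $A^g$ avoids every $E(n,B,\beta)$ with $n\ge s$.

Suppose that $(B,\beta)$ is dangerous and $\Pi_{1+\beta}(A,\bar a)\subseteq\Pi_{1+\beta}(B,\bar b)$. The complement $H$ of $\bigcup_{n\ge s}E(n,B,\beta)$ is $\boldsymbol\Pi^0_{1+\beta}$. Its formula from Theorem 2 holds of $\bar a$, and hence of $\bar b$. So $H$ contains a copy of $B$, contradicting (ii). Thus $\bar a$ witnesses $\mathrm{TT}_\alpha$ for $A$. ∎

The remaining level of $\mathrm{TT}_{\rm noise}$ follows by the locking argument of [CJ01, Lemma 2].

**Lemma 5** *If some $A\in\mathcal K$ has no $(0,1)$-tell-tale, then $\mathcal K\notin\mathbf{NoisyRecInfBc}_\cong[X]$ on a cone.*

**Proof.** Let $X$ compute $A$, $\mathrm{Frag}(A)$ and a copy of each member of $\mathcal K$. Suppose that an $X$-computable $\mathbf M$ succeeds. Start with the empty sequence $\sigma_0$.

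*Stage $s$*

1. Search for a nonempty $\tau$ such that all literals of $\tau$ involving only $0,\dots,s$ are true in $A$, and $W^X_{\mathbf M(\sigma_s\diamond\tau)}$ has a finite subset outside $\mathrm{Frag}(A)$.
2. Let $\sigma_{s+1}$ be $\sigma_s\diamond\tau$ followed by all literals of $D(A)$ involving only $0,\dots,s$.

*End stage $s$*

The search succeeds. Since $(0,\dots,s)$ is not a $(0,1)$-tell-tale, some $B\in\mathcal K$ has a tuple of the same quantifier-free type and satisfies $\mathrm{Frag}(B)\not\subseteq\mathrm{Frag}(A)$. We may take $B$ to be $X$-computable and, after a finitary renaming, to agree with $A$ on $0,\dots,s$. Follow $\sigma_s$ by an $X$-computable text for $B$ that repeats every entry infinitely often. The result is a noisy informant for $B$, so a long enough prefix provides $\tau$.

The sequence $\bigcup_s\sigma_s$ is an $X$-computable noisy informant for $A$, and $\mathbf M$ errs on it infinitely often. This is a contradiction. ∎

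If $\mathrm{TT}_1$ holds and every member has a $(0,1)$-tell-tale, then merging the two tuples gives $\mathrm{TT}_{\rm noise}$. So Lemmas 4 and 5 prove the negative parts of Theorem 7.

### 5.3 Building Copies

A conjecture will have to build a computable copy of a structure known only through uncomputable information. The following tool is in the spirit of the theorems on pairs and trees of structures [AK90, Mon14], and we prove it in the form needed. A version for finite sets suffices, because the $n$-th conjecture need only deal with finitely many isomorphism types.

**Lemma 6** *Let $\mathcal F$ be a nonempty finite set of pairwise nonisomorphic structures with the same $\Sigma_1$ theory. Let $Q\subseteq N^N$ be Borel and $h:Q\to\mathcal F$. Suppose that, for each countable $\gamma\ge1$ and each $\Sigma_\gamma$ sentence $\theta$, the set $\{x\in Q\mid h(x)\models\theta\}$ is $\boldsymbol\Sigma^0_\gamma$ relative to $Q$. Then there is a continuous $G:N^N\to\mathrm{Mod}$ with $G(x)\cong h(x)$ for all $x\in Q$.*

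**Proof.** Let player I play $x$ and player II play $C\in\mathrm{Mod}$, one entry at a time. Player II wins iff $x\notin Q$ or $C\cong h(x)$. This game is Borel, and a winning strategy for II gives $G$.

Suppose instead that I has a winning strategy. Composing it with $h$ gives $f:\mathrm{Mod}\to\mathcal F$ with $f(C)\not\cong C$ for all $C$. Moreover, $\{C\mid f(C)\models\theta\}$ is $\boldsymbol\Sigma^0_\gamma$ for each $\Sigma_\gamma$ sentence $\theta$.

Call a set $U$ *large at $A$* if $\{g\mid A^g\in U\}$ is nonmeager. A countable union is large at $A$ iff one of its terms is. Theorem 2, applied to the empty tuple, gives:

$(*)$ If $U$ is $\boldsymbol\Sigma^0_\gamma$ and large at $A$, and $\Sigma_\gamma(A)\subseteq\Sigma_\gamma(B)$, then $U$ is large at $B$.

**Claim 1** *There are decreasing sets $\mathcal E_\gamma\subseteq\mathcal F$ and $\boldsymbol\Sigma^0_\gamma$ sets $V_\gamma$, for $1\le\gamma<\omega_1$, such that $\mathcal E_\gamma$ is an $\equiv_\gamma$-class of $\mathcal F$ and, at each of its members, $V_\gamma$ is large while $V_\gamma-f^{-1}(\mathcal E_\gamma)$ is not.*

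**Proof.** Put $\mathcal E_1=\mathcal F$ and $V_1=\mathrm{Mod}$. Below a limit $\gamma$, the finite sets $\mathcal E_\delta$ are constant from some $\delta$ on. By (F2), that $\mathcal E_\delta$ and $V_\delta$ also serve for $\gamma$.

For the step from $\gamma$ to $\gamma+1$, define for $B\in\mathcal F$
$$U_B=\{C\mid\Sigma_{\gamma+1}(B)\subseteq\Sigma_{\gamma+1}(f(C))\}.$$
As $\mathcal F$ is finite, finitely many sentences suffice to test this inclusion. So the sets $U_B$ are $\boldsymbol\Sigma^0_{\gamma+1}$. They cover Mod.

Every $\boldsymbol\Sigma^0_\gamma$ subset of Mod is a countable union of $\boldsymbol\Delta^0_\gamma$ sets. Kuratowski's theorem therefore gives a finer Polish topology, consisting of $\boldsymbol\Sigma^0_\gamma$ sets, in which each $U_B$ is $F_\sigma$. In this topology, by Baire's theorem, every nonempty closed set has a nonempty relatively open part inside some $U_B$. Remove such parts successively, using basic open sets. We obtain a countable well-ordered cover $(O_\xi)$ of Mod by $\boldsymbol\Sigma^0_\gamma$ sets, in which each layer $O_\xi-\bigcup_{\eta<\xi}O_\eta$ lies inside a single $U_B$.

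By $(*)$, whether $O_\xi\cap V_\gamma$ is large is the same at all members of $\mathcal E_\gamma$. Take the least $\xi$ for which it is large, and a $U_B$ containing that layer. Then $U_B\cap V_\gamma$ is large at every member of $\mathcal E_\gamma$. So it meets $f^{-1}(\mathcal E_\gamma)$, and (F1) gives $B\in\mathcal E_\gamma$.

Thus some $B\in\mathcal E_\gamma$ has $U_B$ large at $B$. Choose such a $B$ with $\Sigma_{\gamma+1}(B)$ maximal. Let $\mathcal E_{\gamma+1}$ be its $\equiv_{\gamma+1}$-class, and put $V_{\gamma+1}=U_B$. By $(*)$, this set is large at every member of $\mathcal E_{\gamma+1}$.

Suppose that $U_B-f^{-1}(\mathcal E_{\gamma+1})$ were large at such a member. Then so would be $U_{B'}$, for some $B'\in\mathcal F$ with $\Sigma_{\gamma+1}(B')\supsetneq\Sigma_{\gamma+1}(B)$. By (F1), $B'\in\mathcal E_\gamma$. By $(*)$, $U_{B'}$ is large at $B'$. This contradicts maximality. □

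By (F3), some $\mathcal E_\gamma$ is a singleton $\{A\}$. Then $f^{-1}(A)$ is large at $A$, so it contains a copy $C$ of $A$. This contradicts $f(C)\not\cong C$. ∎

### 5.4 Sufficiency

**Proof of Theorem 7, positive parts.** Assume the relevant condition. Let $A_0,A_1,\dots$ be a finite or infinite list of the isomorphism types in $\mathcal K$, without repetitions, and let $\bar a_i$ be the tell-tale of $A_i$. If $\alpha\ge2$, take $(1,\lambda)$-tell-tales, by Lemma 3(b).

Put $\delta=1$ if $\alpha=1$, and $\delta=\lambda$ otherwise. Let
$$\mathcal F_{i,n}=\{A_j\mid j\le\max(i,n)\text{ and }A_j\equiv_\delta A_i\}.$$
Let $Q_{i,n}$ be the Borel set of triples $(X,p,q)$ satisfying the following two conditions.

- **(Q1)** Program $q$ computes from $X^{(\alpha+1)}$ a copy of a member $h(X,p,q)$ of $\mathcal F_{i,n}$.
- **(Q2)** For every $k\in N$, program $p$, with input $k$ and oracle $X^{(k)}$, outputs some $j$ with $A_j\equiv_{k+1}h(X,p,q)$.

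Here $X^{(\alpha+1)}$ denotes the jump of $X^{(\alpha)}$.

We check the hypothesis of Lemma 6 for a $\Sigma_\gamma$ sentence. For finite $\gamma=k+1$, it follows from (Q2). For $\omega\le\gamma<\lambda$, the sentence has the same truth value throughout $\mathcal F_{i,n}$. For $\gamma\ge\lambda$, use (Q1). The map from triples to structures given there pulls open sets back to $\boldsymbol\Sigma^0_{1+\alpha+1}$ sets. Hence it pulls $\boldsymbol\Sigma^0_\gamma$ sets back to $\boldsymbol\Sigma^0_{1+\alpha+1+\gamma}$ sets, and $1+\alpha+1+\gamma=\gamma$.

So there are continuous maps $G_{i,n}$ with $G_{i,n}(X,p,q)\cong h(X,p,q)$ on $Q_{i,n}$.

For finite $k\ge1$, choose a $\Pi_k$ formula $\psi_{i,k}$ such that, for $B\in\mathcal K$,
$$B\models\psi_{i,k}(\bar b)\iff\Pi_k(A_i,\bar a_i)\subseteq\Pi_k(B,\bar b).$$
To obtain it, conjoin one separating formula for each of the countably many isomorphism types of pairs $(B,\bar b)$ for which the inclusion fails.

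Let $Z$ uniformly compute the list of the $A_i$ with their existential diagrams, the tuples $\bar a_i$, and codes for the $\psi_{i,k}$ and the $G_{i,n}$. Fix $X\ge_TZ$, and let $T$ be an admissible data sequence for $C\in\mathcal K$.

On $T[n]$, the learner computes numbers $i,p,q$ as described below, and outputs an $X$-grammar for $G_{i,n}(X,p,q)$. It suffices to show that, for almost all $n$, the triple $(X,p,q)$ lies in $Q_{i,n}$ and $h(X,p,q)\cong C$.

*The program $q$.* It uses $X^{(\alpha+1)}$ to find the least program $e$ whose output with oracle $X^{(\alpha)}$ extends $T[n]$. It then reads a structure off that output. In the noisy case, $X'$ finds the least $e$ such that $\varphi_e^X$ extends $T[n]$. Then $X'$ computes the structure by searching, for each atomic fact, for a position after which one of its two literals never occurs.

For almost all $n$, $e$ is the least program for $T$, and so $q$ computes $C$. When $\alpha=1$, in either case, $X'$ computes $C$ from this $e$.

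*The index $i$.* A *candidate* is a triple $(j,\bar b,t)$ with $|\bar b|=|\bar a_j|$. For $k\ge1$, it is *true at level $k$* if $\Pi_k(A_j,\bar a_j)\subseteq\Pi_k(C,\bar b)$.

In the noisy case, it is *true at level $0$* if, from position $t$ on, $T$ contains no literal about $\bar b$ whose counterpart for $\bar a_j$ is false in $A_j$. This implies $\Pi_0(A_j,\bar a_j)\subseteq\Pi_0(C,\bar b)$, because true literals recur.

Put $k_0=0$ in the noisy case and $k_0=1$ otherwise. Since $C$ is a copy of some $A_j$, some candidate $c^*$ is true at all levels $k\ge k_0$.

A candidate is false at level $k_0$ iff some prefix of $T$ *refutes* it. In the noisy case this means that the prefix contains a forbidden literal. Otherwise it means that no injective renaming sending $\bar b$ to $\bar a_j$ makes the content of the prefix true in $A_j$. Refutation is $Z$-decidable.

Let $i$ be the first component of the least candidate with code at most $n$ that $T[n]$ does not refute. Put $i=0$ if there is none. For almost all $n$, this candidate is true at level $k_0$. By Lemma 3(a), we then have $A_i\equiv_{k_0+1}C$, and $A_i\equiv_\lambda C$ if $\alpha\ge2$. Hence, for almost all $n$, $C$ is a copy of a member of $\mathcal F_{i,n}$, and (Q1) holds.

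*The program $p$.* If $\alpha\ge2$, let $p$ always output $i$. Then (Q2) holds for almost all $n$, and we are done.

Suppose $\alpha=1$. On inputs $k\le k_0$, let $p$ output $i$. On an input $k>k_0$, its oracle $X^{(k)}$ can find the program $e$ above. For $l\ge1$, the falsity of a candidate at level $l$ is expressed by $\neg\psi_{j,l}$. It is therefore $\Sigma^0_l$ relative to $X'$, and so r.e. in $X^{(l)}$, uniformly in the candidate, $l$ and $e$. Fix these enumerations.

Program $p$ *rejects* a candidate if $T[n]$ refutes it, or if its falsity at some level $l$ with $k_0<l\le k$ is enumerated within $n$ steps. It outputs the first component of the least candidate that it does not reject.

**Claim 2** *For almost all $n$, and simultaneously for all $k>k_0$, the candidate chosen on input $k$ is true at level $k$.*

**Proof.** Once $e$ has its final value, $c^*$ is never rejected. For each candidate $c<c^*$ that is false at some level above $k_0$, let $l(c)$ be the least such level. There are finitely many such $c$. So, for large $n$, the falsity of each at level $l(c)$ is enumerated within $n$ steps. If $c<c^*$ is false at level $k$, then $l(c)\le k$, and $c$ is rejected on input $k$. □

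By Claim 2 and Lemma 3(a), (Q2) holds for almost all $n$. This completes the proof of Theorem 7. ∎

### 5.5 The Hierarchy of Worlds

Let $\mathcal H_\alpha$ be the collection of countable families, in any finite signature, that belong to $\alpha\text{-}\mathbf{TxtBc}_\cong[X]$ on a cone. By Theorem 7, these collections decrease as $\alpha$ grows.

**Corollary 3** (a) *$\mathcal H_0$ contains every countable family.*

(b) *For countable $\alpha<\alpha'$, $\mathcal H_\alpha=\mathcal H_{\alpha'}$ iff $\alpha\ge2$ and $\alpha\cdot\omega=\alpha'\cdot\omega$.*

(c) *$\bigcap_\alpha\mathcal H_\alpha$ consists exactly of the families satisfying (1).*

(d) *The countable families learnable from computable noisy informants on a cone form a proper subcollection of $\mathcal H_1$, incomparable with each $\mathcal H_\alpha$, $\alpha\ge2$.*

**Proof.** Part (a) is Theorem 6(a).

(b) The equalities follow from Lemma 3(b). Three examples give the inequalities.

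Let $\zeta$ be the order type of the integers. Every tuple of $\zeta$ lies in a substructure of type $\omega$, where its $\Pi_1$ formulas remain true. Having a least element is a $\Sigma_2$ sentence true in $\omega$ and false in $\zeta$. So $\{\omega,\zeta\}\in\mathcal H_0-\mathcal H_1$.

Let $A$ be $\zeta+\zeta+\zeta$ with the first summand red and the others blue. Let $B$ have the first two summands red and the last blue. Since $\zeta\equiv_2\zeta+\zeta$, we have $A\equiv_2B$. In $A$ take two blue points infinitely far apart, and in $B$ take two such red points. The $\Pi_2$ type of either pair holds of no pair in the other structure. So $\{A,B\}$ satisfies $\mathrm{TT}_{\rm noise}$, and hence $\mathrm{TT}_1$. But $A\equiv_2B$ and $A\not\equiv_3B$, so (F1) and Lemma 3 show that $\mathrm{TT}_2$ fails.

Finally, let $\alpha\ge2$ and $\mu=\alpha\cdot\omega<\alpha'\cdot\omega$. The ordinals $\omega^\mu$ and $\omega^\mu\cdot2$ are $\equiv_\mu$, and they differ at a level below $\mu+\omega$ [AK00, Chapter 15]. By (F1) and Lemma 3, this pair lies in $\mathcal H_\alpha-\mathcal H_{\alpha'}$.

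(c) Suppose (1) holds. Witnesses for a true disjunct of the sentence $\theta$ for $A$ form a $(1,\delta)$-tell-tale for every $\delta$. Conversely, choose $\alpha\ge2$ so large that $\equiv_{\alpha\cdot\omega}$ is isomorphism on $\mathcal K$. If $\mathrm{TT}_\alpha$ holds, then the sentences asserting that some distinct $\bar x$ satisfy $\psi_{i,1}$, from Section 5.4, witness (1).

(d) $\mathrm{TT}_{\rm noise}$ implies $\mathrm{TT}_1$. The colored orders above satisfy $\mathrm{TT}_{\rm noise}$ and lie outside $\mathcal H_2$. The pair consisting of the edgeless graph and the graph with one edge satisfies (1), but the edgeless graph has no $(0,1)$-tell-tale in it. ∎

## 6 Conclusions and Future Directions

On computable data with finitely many errors, the existential theory is the only obstacle to **Bc**-learning a structure up to isomorphism (Theorem 4). This yields synthesized learners for entire classes of computable structures, including classes in which no two nonisomorphic members can be learned together from arbitrary data. On a cone, Theorem 6 determines which Borel classes are learnable from computable texts. Theorem 7 does the same for countable families, for computable noisy informants and for data at every countable level of the jump hierarchy.

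Two questions remain. The oracle in Theorem 7 comes from Borel determinacy, and our proof gives no useful bound on it. It would be interesting to know which effectiveness assumptions on a family allow these learners to be synthesized without an oracle. Also, Theorem 7 is restricted to countable families. We do not know a characterization of the uncountable Borel classes learnable from noisy informants or from limit recursive texts, when success is required only on members having a computable copy.
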